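\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\En}{\mathcal E}
\newcommand{\logit}{\operatorname{logit}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Sharp Recovery Thresholds for Sequential and Parallel\\ Coordinate Ascent Variational Inference in Sparse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study coordinate ascent variational inference for spike-and-slab regression, started at the empty model, under a Gaussian design with $p\gg n$ and $n$ of order $s\log(p/s)$. The parallel, sequential and prioritized schemes are all locally stable in this regime, yet they need different sample sizes. For the mean-field family with binary inclusion probabilities, and signals $b$ times the inclusion threshold, the sharp requirements at low noise are $b^2$, $b$ and $1$ times $2s\log(p/s)$. Stronger signals can therefore make the first two schemes fail. For general signal profiles, a scalar fixed-point equation determines which signals the sequential scheme finds and how many false positives it reports. The parallel threshold, the prioritized guarantee and a strict advantage of sequential over parallel updates also hold with unrestricted inclusion probabilities.
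\end{abstract}

\noindent\textbf{Keywords:} Bayesian; false positives; parallel; phase transition; sequential; sparse regression; variational inference

\section{Introduction}

Mean-field variational inference is a standard tool for Bayesian variable selection \citep{CS12}. Its estimation rates in high dimensions are known for the global maximizer of the evidence lower bound (ELBO) \citep{RS22}, and for any output whose ELBO is close to the maximum \citep{HZZ26}. Whether coordinate ascent variational inference (CAVI) produces a good output is a separate question. General convergence results rely on log-concavity or on contraction conditions \citep{AL24,BPY25,CCP26}, and do not tell us which of many local optima is selected.

Our starting point is \citet{Pati26}, who compares the Jacobians of sequential and parallel CAVI at a fixed point when $p\le n$, and shows that dense signals can destabilize the parallel scheme. That paper leaves open the role of sparsity. It also points out that a local analysis does not address the failures of sequential CAVI observed by \citet{RS22}. Those authors found in simulations that the order of the updates matters greatly, and that it helps to update the largest estimated coefficients first.

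In this article we take $p\gg n$, with $s$ nonzero coefficients and $n\asymp s\log(p/s)$. We first show that sparsity removes the local difference between the schemes. We then follow them from the empty model and find a global difference. Suppose the nonzero coefficients are $b>1$ times the inclusion threshold set by the prior. The critical values of $n/\{2s\log(p/s)\}$ are
\begin{center}
\begin{tabular}{ccc}
\toprule
parallel & sequential & prioritized sequential\\
\midrule
$b^2/(1-\nu)$ & $b^2/(b-\nu)$ & $b^2/(b^2-\nu)$\\
\bottomrule
\end{tabular}
\end{center}
where $\nu\in[0,1)$ measures the noise relative to that threshold. Above its critical value each scheme recovers the signal. Below it the parallel scheme diverges, and the other two select almost none of the true variables in any fixed number of sweeps. All three values are sharp for CAVI with binary inclusion probabilities; \S\ref{sec:main} states what we prove for fractional ones. Our main result, Theorem~\ref{thm:seq}, gives the limit of the sequential scheme for a general profile of signal strengths.

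With binary inclusion probabilities, the parallel and sequential schemes are versions of iterative hard thresholding \citep{BD09} and of $\ell_0$ coordinate descent \citep{HM20}. Recovery guarantees for such methods keep the iterates sparse by projection, or by a decreasing path of thresholds \citep{ZLZ18}. \citet{HWL16} prove consistency for a different, batch-wise variational algorithm, and \citet{Su18} locates the first false selection of forward stepwise regression and the lasso. We know of no earlier sharp recovery threshold for CAVI with $p\gg n$.

The main obstacle is that the sequential scheme reuses the design in $p$ adaptive steps per sweep, while the Gaussian conditioning method of \citet{BM11} handles a bounded number of steps. For this reason \citet{DGPZ25} analyze sequential spin dynamics through a block approximation. We treat single-coordinate updates directly, revealing a column only when it is first selected. A selected column is a fresh random vector tilted toward the current residual, as in the one-pass encoder of \citet{VST14}. Over repeated sweeps these tilts create a sign structure that makes the dynamics solvable.

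\section{Coordinate ascent variational inference in sparse linear regression}

Let $Y=X\beta+\epsilon$, where $X\in\mathbb R^{n\times p}$ has independent $N(0,1)$ entries and $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $X$. The true $\beta$ has support $S$ of size $s$. We call the coordinates in $S$ \emph{signals} and the others \emph{nulls}. Each coefficient has the prior $(1-\pi)\delta_0+\pi N(0,\tau^{-1})$, and $\sigma,\tau$ are fixed and known. The $j$th mean-field factor is $(1-\alpha_j)\delta_0+\alpha_jN(\mu_j,a_j^{-1})$ with $a_j=\|X_j\|^2/\sigma^2+\tau$. Its CAVI update is
\begin{equation}\label{eq:cavi}
\mu_j=\frac{1}{\sigma^2a_j}X_j^\T\Big(Y-\sum_{l\ne j}X_l\alpha_l\mu_l\Big),\qquad
\logit\alpha_j=\logit\pi+\frac12\log\frac{\tau}{a_j}+\frac{a_j\mu_j^2}{2}.
\end{equation}

We allow a fixed \emph{rounding level} $\kappa\in[0,1/2]$. After \eqref{eq:cavi}, $\alpha_j$ is replaced by $0$ if $\alpha_j\le\kappa$ and by $1$ if $\alpha_j>1-\kappa$. The level $\kappa=0$ gives the update of \citet{CS12}, and a tiny $\kappa$ is a numerical tolerance. The level $\kappa=1/2$ is exact coordinate ascent over the family with $\alpha_j\in\{0,1\}$, denoted $\mathcal Q_{MF}$ by \citet{RS22}. Indeed, $\logit\alpha_j$ in \eqref{eq:cavi} is the ELBO gain of the best Gaussian factor over $\delta_0$.

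A \emph{sweep} updates each coordinate once. We write $\beta^{(t)}=(\alpha_j\mu_j)_{j\le p}$ for the variational mean after $t$ sweeps, and start from $\beta^{(0)}=0$.

\subsection{Sequential coordinate ascent}
The \emph{sequential} scheme visits $j=1,\dots,p$ in turn and always uses the latest values; each visit is a \emph{step}. As in \citet{CS12}, $\alpha_j$ is refreshed together with $\mu_j$, whereas \citet{Pati26} refreshes it between sweeps. The \emph{prioritized} scheme is the same, except that every sweep runs in decreasing order of $|X_j^\T Y|$. This is the ordering proposed by \citet{RS22}, with marginal regression as the preliminary estimator; see also \citet{HM20}.

\subsection{Parallel coordinate ascent}
The \emph{parallel} scheme applies \eqref{eq:cavi} to all coordinates at once, with the values from the previous sweep in the sum over $l$.

\subsection{A common rescaling}
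Put
\[
L=\log\frac{1-\pi}{\pi}+\frac12\log\frac{n}{\sigma^2\tau},\quad
\Lambda=\sigma\sqrt{\frac{2L}{n}},\quad \ell=\log\frac pn,\quad k=\frac{n}{2\ell},\quad \lambda=k^{-1/2}.
\]
The probability $\alpha_j$ crosses $1/2$ when $|\mu_j|$ is about $\Lambda$. We therefore call $\Lambda$ the inclusion threshold and $b_j=|\beta_j|/\Lambda$ the strength of signal $j$.

Let $Z$ have columns $x_j=X_j/\|X_j\|$. Divide $Y$, $\epsilon$, $\|X_j\|\beta_j$ and $\|X_j\|\alpha_j\mu_j$ by $\sigma\sqrt{2Lk}$, and call the results $y$, $e$, $\theta_j$ and $m_j$. With the residual $r=y-Zm$, the update becomes
\[
m_j\leftarrow\eta_j(z),\qquad z=m_j+x_j^\T r.
\]
We call $z$ the \emph{field}. Here $\eta_j(z)=\varsigma_j\alpha_jz$ with $\varsigma_j=1-\tau/a_j$.

When $\log p=o(n)$, all column norms are $\sqrt n\{1+o(1)\}$ with probability tending to one. Before rounding, we then have $\logit\alpha_j=L(\varsigma_jz^2/\lambda^2-1)+o(1)$. So $\eta_j$ is odd and nondecreasing and, uniformly in $j$,
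\begin{gather}
0\le\eta_j(z)/z\le\min\{1,\,Ce^{-L(1-z^2/\lambda^2)}\},\label{eq:eta1}\\
|\eta_j(z)-u|\le C_c|z-u|+o(|u|)\quad\text{if }|u|\ge(1+c)\lambda,\ c>0.\label{eq:eta2}
\end{gather}
If $\kappa>0$, then $\eta_j$ vanishes exactly on an interval $[-\lambda_j,\lambda_j]$ with $\lambda_j=\lambda\{1+o(1)\}$, and $|\eta_j|\ge\kappa\lambda/2$ elsewhere. Moreover $\eta_j(z)=\varsigma_jz$ for $|z|>\lambda_j(1+C/L)$, and for all $|z|>\lambda_j$ if $\kappa=1/2$.

\section{A running example}\label{sec:run}

Take $p=n^2$, $\pi=1/p$, $\kappa=1/2$ and $n\sim20s\log(p/s)$. Let the support be random and let all signals have strength $b>1$. Here $\nu=2/5$. By Corollary~\ref{cor} below, the parallel scheme recovers $\beta$ for $b<\sqrt6\approx2.45$ and diverges for larger $b$. The sequential scheme recovers $\beta$ for $b<5+\sqrt{21}\approx9.58$. At $b=12$ it reports about $138s$ variables, almost none of them true. The prioritized scheme recovers $\beta$ for every $b>1$.

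The following heuristic explains these values. A fresh null is selected with probability about $e^{-\ell/\|r\|^2}$, and there are about $ne^\ell$ nulls. So false selections are plentiful when $\|r\|^2>1$. If the initial value $w=\|y\|^2$ exceeds one, the parallel scheme accepts all of them at once and overshoots. The sequential scheme accepts them one at a time, until $\|r\|^2$ has fallen to one. By then they have absorbed all but a fraction $1/w$ of each signal, which remains visible only if $b>w$. The prioritized scheme meets the signals before the bulk of the nulls if $b>\sqrt w$.

\section{Global stability analysis}\label{sec:main}

All results are stated under the following assumption.

\begin{assumption}\label{ass}
As $n\to\infty$, we have $\pi\le1/2$, $\log(p/\pi)=o(n)$, $\ell\to\infty$ and $\ell/L\to\nu\in[0,1)$. All signals satisfy $b_j\ge b_0$ for a constant $b_0>1$. The measures $k^{-1}\sum_{j\in S}b_j^2\delta_{b_j}$ converge weakly to a finite nonzero measure $H$.
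\end{assumption}

The assumption implies $s\asymp k$ and $\ell\sim\log(p/s)$. Define
\[
W(b)=\nu+H([0,b]),\qquad w=W(\infty)=\lim\frac{\ell}{L}\Big(1+\frac{\|\beta\|^2}{\sigma^2}\Big).
\]
Thus $W(b)$ is the rescaled variance contributed by the noise and the signals of strength at most $b$. In probability, $\|e\|^2\to\nu$ and $\|y\|^2\to w$. We say that a scheme \emph{recovers} $\beta$ if for every $\varepsilon>0$ there is a constant $T$ with
\[
\PP\Big(\sup_{t\ge T}\|\beta^{(t)}-\beta\|\le\varepsilon\|\beta\|\Big)\to1.
\]

We begin with the local behavior. Let $D(h)=\|h\|^2+\lambda\|h_{S^c}\|_1$.

\begin{theorem}\label{thm:loc}
Let $\kappa\in[0,1/2]$. There is $\delta_*>0$, depending only on $(\nu,b_0)$, such that the following holds for each fixed $\delta\in(0,\delta_*]$ with probability tending to one. One sweep of any of the three schemes maps every $m$ with $D(m-\theta)\le\delta$ to a vector $m'$ with $D(m'-\theta)\le\delta/2$.
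\end{theorem}

So the truth has a basin of attraction for all three schemes, whatever the value of $w$. They differ in whether they reach it.

\begin{theorem}\label{thm:par}
Let $\kappa\in[0,1/2]$.
\begin{enumerate}
\item[(i)] If $w<1$, the parallel scheme recovers $\beta$.
\item[(ii)] If $w>1$, then with probability tending to one the parallel iterates satisfy
$\|Y-X\beta^{(t+1)}\|\ge\frac{p}{2n}\|Y-X\beta^{(t)}\|>0$ for all $t\ge1$.
\item[(iii)] There is $c>0$, depending only on $(\nu,b_0)$, such that the sequential scheme recovers $\beta$ if $w<1+c$.
\end{enumerate}
\end{theorem}

To describe the sequential scheme for all $w$, let $b_*$ be the largest solution of
\begin{equation}\label{eq:fp}
b=\max\{1,W(b)\}.
\end{equation}
It exists because the right side is bounded and nondecreasing, and $\max\{1,W(b)\}<b$ for all $b>b_*$. Let $\mathrm{FP}_t$ be the number of nulls with $\alpha_j>0$ after $t$ sweeps.

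\begin{theorem}\label{thm:seq}
Suppose that only $o(s)$ signals lie among the first $p/\ell$ coordinates, and that $H$ has no atom in $[b_*,w]$. Suppose also that either
\[
\text{(a) }\kappa=1/2,\qquad\text{or}\qquad\text{(b) }\kappa>0,\ \nu=0\text{ and }H((w,\infty))>0.
\]
Then for every $\varepsilon>0$ there is $T$ such that, for each fixed $t\ge T$, the sequential iterates satisfy
\[
\sum_{j\in S}\big(\beta_j^{(t)}-\beta_j\mathbf 1\{b_j>b_*\}\big)^2\le\varepsilon\|\beta\|^2,\qquad
\Big|\frac{\mathrm{FP}_t}{k}-(b_*-1)\Big|\le\varepsilon
\]
with probability tending to one. In particular, the sequential scheme recovers $\beta$ if and only if $b_*=1$.
\end{theorem}

\begin{remark}
The prior asks for thresholding at $\Lambda$. The algorithm instead thresholds the signals at $b_*\Lambda$, and adds $(b_*-1)n/\{2\log(p/n)\}$ false positives. The first sweep finds only the signals stronger than $w$. Fitting them frees false positives and uncovers weaker signals, and \eqref{eq:fp} says where this stops. For example, let $\nu=0$ and let $H$ have density $3$ on $[2,4]$ and $1/4$ on $[4,12]$. Then $w=8$ and $b_*=20/3$.
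\end{remark}

\begin{remark}[Plausibility of the conditions]
The support condition holds in probability if the coordinates are shuffled once at random. For $\pi=p^{-A}$, the condition $\nu=0$ means $p=n^{1+o(1)}$. The last condition in (b) holds whenever $H$ has unbounded support, and whenever $b_*=1$. Case (b) allows an arbitrarily small tolerance $\kappa$.
\end{remark}

\begin{theorem}\label{thm:pri}
\begin{enumerate}
\item[(i)] If $\kappa\in[0,1/2]$ and $w<b_0^2$, the prioritized scheme recovers $\beta$.
\item[(ii)] Let $\kappa>0$, let all signals have strength $b$, and let $w>b^2$. For some $c>0$, only $o_\PP(s)$ signals ever receive a positive inclusion probability in the first $(p/n)^c$ prioritized sweeps.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $\kappa=1/2$, let $S$ be uniformly random, let all signals have strength $b$, and let $n/\{2s\log(p/s)\}\to\rho$. Set $d=0,1,2$ for the parallel, sequential and prioritized schemes, respectively. The scheme recovers $\beta$ if $\rho>b^2/(b^d-\nu)$, and does not if $\rho<b^2/(b^d-\nu)$.
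\end{corollary}

\begin{proof}
Here $H=(b^2/\rho)\delta_b$ and $w=\nu+b^2/\rho$, so the two conditions read $w<b^d$ and $w>b^d$. Also $b_*=1$ if $w<b$, and $b_*=w$ if $w>b$. In both cases $[b_*,w]$ contains no atom. Apply Theorems~\ref{thm:par}--\ref{thm:pri}.
\end{proof}

\begin{remark}
The prioritized threshold is $n\sim2s\log(p/s)(1+\sigma^2/\|\beta\|^2)$, which does not involve the prior. For very sparse signals at low noise, \citet{BEH22} give low-degree evidence that no efficient method improves the constant $2$. In that regime a reordering of the coordinates brings CAVI to the conjectured computational limit.
\end{remark}

\section{Discussion}

When $n\asymp s\log(p/s)$, the outcome of CAVI is decided by the false positives selected early in each sweep. A calculation near the true coefficients cannot detect them. They also account for the sensitivity to update order seen by \citet{RS22}, at least for Gaussian slabs and an empty start.

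Some questions remain open. For $\kappa=0$ we prove that the sequential scheme strictly outperforms the parallel one, but we do not locate its threshold. When $\nu>0$ we expect fractional inclusion probabilities to change the constant. Theorem~\ref{thm:seq} lets $n\to\infty$ before $t\to\infty$, so it does not exclude an escape after a number of sweeps that grows with $n$. Finally, the limits require $\log(p/n)\to\infty$, and we have not assessed their accuracy in finite samples.

\appendix

\section{Proof of Theorem \ref{thm:loc}}

The argument adapts the usual restricted isometry analysis of thresholding \citep{BD09}. Let $E=Z^\T Z-I$, and let $E_<$ and $E_>$ be its strict triangular parts in the update order. Let $E'$ be any of these three matrices, and let $\delta\le1$ and $|J\setminus S|\le\delta k$. Split $S^c$ into blocks of size $\lfloor\delta k\rfloor$ in decreasing order of $|h_j|$. Applying Lemma~\ref{lem:rip} to each block gives
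\begin{equation}\label{eq:block}
\|(E'h)_J\|\le C\big(\sqrt\delta\,\|h\|+\lambda\|h_{S^c}\|_1\big)\le C\delta\qquad\text{if }D(h)\le\delta .
\end{equation}

Write $h=m-\theta$ and $h'=m'-\theta$. The field of coordinate $j$ is $\theta_j+x_j^\T e+d_j$, where $d=-Eh$ in the parallel scheme. Let $J$ consist of $S$ and the $\lfloor\delta k\rfloor$ nulls with the largest $|d_j|$. By \eqref{eq:block}, $\|d_J\|\le C\delta$, and hence $|d_j|\le C\sqrt\delta\lambda$ outside $J$. For small $\delta$, Lemma~\ref{lem:quiet} with $f=e$ bounds the contribution of the nulls to $D(h')$ by $C\delta^2+o_\PP(1)$. The signals obey the same bound, by \eqref{eq:eta2} and $\|Z_S^\T e\|=o_\PP(1)$. So $D(h')\le\delta/2$ once $\delta$ is small.

For the other two schemes we use induction along the sweep. Let $h''$ be the restriction of $h'$ to the coordinates already visited, and suppose $D(h'')\le\delta$. Up to and including the next coordinate, the fields have the above form with $d=-E_<h''-E_>h$. The same estimate bounds the total contribution of these coordinates by $\delta/2$. \qed

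\section{Proof of Theorem \ref{thm:par}}

(i) The first fields are $x_j^\T y$. Lemma~\ref{lem:quiet} with $f=y$ handles the nulls, while \eqref{eq:eta2} and $\|Z_S^\T y-\theta_S\|=o_\PP(1)$ handle the signals. So $D(m^{(1)}-\theta)=o_\PP(1)$, and Theorem~\ref{thm:loc} applies.

(ii) Choose $\varepsilon>0$ with $(1+\varepsilon)^2<w$. By \eqref{eq:cap} and independence given $y$, at least $ne^{c\ell}$ nulls have $|x_j^\T y|\ge(1+\varepsilon)\lambda$ with probability tending to one. Hence $A=y^\T Zm^{(1)}$ satisfies $A\ge e^{c\ell}$, and $A\ge\|m^{(1)}\|^2$ by \eqref{eq:eta1}. Since $\|r^{(1)}\|\ge A/\|y\|-\|y\|$, the first iterate satisfies
\begin{equation}\label{eq:large}
\|r\|\ge\max(\|m\|,\ell).
\end{equation}
Take any state obeying \eqref{eq:large}, and let $g=Z^\T r$. By Lemma~\ref{lem:rip}, $\|g\|\sim\sqrt{p/n}\,\|r\|$. Now $|\eta_j(z)-z|\le2\lambda+o(|z|)$ and $\lambda\sqrt p=\sqrt{2\ell p/n}=o(\|g\|)$. So the next iterate is $m'=g+o(\|g\|)$, and its residual is $r'=-(p/n)\{r+o(\|r\|)\}$. These errors are uniform over the state. Thus \eqref{eq:large} persists, and the claim follows.

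(iii) Let $w<1+\delta$ with $\delta$ small, and put $\psi(u)=u^2+\lambda|u|$. In the first sweep each null column is independent of the residual it meets, and each step lowers $\|r\|^2$ by at least $z\eta_j(z)$. The largest null field is $o_\PP(1)$. We divide the null steps into three groups.

If $\|r\|^2>1-\delta$ and $|z|>\lambda/2$, then $\psi(m_j)\le3z\eta_j(z)$. These steps contribute at most $6\delta+o_\PP(1)$ to $\sum\psi(m_j)$.

If $\|r\|^2\le1-\delta$, apply \eqref{eq:eta1} and \eqref{eq:mom} with $v\in(\max\{\nu,1-\delta\},1)$. The conditional mean of $\psi(m_j)$ is at most $C\lambda^2e^{-\ell/v}$.

For the remaining steps $|z|\le\lambda/2$. With $v=1+2\delta$ we then have
\[
-L(1-z^2/\lambda^2)\le\ell z^2/(v\lambda^2)-3L/4-\ell/(4v).
\]
Since $\nu<1$, for small $\delta$ the mean contribution of a step is at most $C\lambda^2e^{-(1+c)\ell}$, by \eqref{eq:mom}.

As $p\lambda^2=2\ell e^\ell$, the last two groups contribute $o_\PP(1)$. The signal fields form the vector $Z_S^\T y-(E_<m)_S$, whose norm is at least $\|m_S\|$. By Lemma~\ref{lem:rip} and \eqref{eq:block}, it is within $C\delta+o_\PP(1)$ of $\theta_S$. Hence $D(m^{(1)}-\theta)\le C\delta$, and Theorem~\ref{thm:loc} applies. \qed

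\section{Proof of Theorem \ref{thm:seq}}\label{app:seq}

We distinguish \emph{Case I}, where $H((w,\infty))>0$, from \emph{Case II}, where $H((w,\infty))=0$. In Case II we have $\kappa=1/2$ and $b_*=w>1$.

A null $i$ \emph{wakes} at the first step at which its coefficient becomes nonzero, and $r_i$ denotes the residual just before that step. By changing signs of columns, we take $\theta_j>0$ for all signals and the field positive at each wake. Fix $T$ and put $M=2(w+1)T$. We run $T$ sweeps, but stop after any step that brings the number of wakes to $Mk$ or more, or brings $\|r\|^2$ above $M$. We will see that this stop does not occur.

Lemmas~\ref{lem:rip} and \ref{lem:wake} contain all the probability we need. Every subsequence has a further subsequence along which their conclusions hold almost surely, for all $T$ and all rational parameters. We argue deterministically along such a sequence, and refine it so that the bounded quantities below converge. Constants may depend on $T$ and on the sequence until \S\ref{sec:limit}, where we obtain uniform bounds.

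``Almost all'' nulls or wakes means all but $o(k)$. A set of signals is \emph{negligible} if $\sum\theta_j^2\to0$ over it. By Assumption~\ref{ass}, any $o(k)$ signals are negligible.

\subsection{A reference process}\label{sec:ref}

Let $\bar\xi_0,\dots,\bar\xi_p$ be orthonormal. Put $\bar e=\|e\|\bar\xi_0$, $\bar x_j=\bar\xi_j$ for $j\in S$, and $\bar y=\bar e+\sum_S\theta_j\bar x_j$. The reference process has coefficients $\bar m$, initially zero, residual $\bar r=\bar y-\sum\bar m_j\bar x_j$, and fields $\bar z=\bar m_j+\ip{\bar x_j}{\bar r}$. It moves only at \emph{tracked steps}, which are the wakes, the later visits to woken nulls, and the visits to signals.
\begin{enumerate}
\item[(R1)] When null $i$ wakes, let $\bar r_i$ be the current reference residual and $V_i=\|\bar r_i\|^2$. Set
\[
\bar\lambda_i=\lambda\min(1,V_i),\qquad\gamma_i=\bar\lambda_i^2/V_i\le\lambda^2,\qquad
\bar x_i=(\bar\lambda_i/V_i)\bar r_i+\sqrt{1-\gamma_i}\,\bar\xi_i,
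\]
and $\bar m_i=\bar z=\bar\lambda_i$. Then $\|\bar x_i\|=1$. We call $i$ \emph{active} while $\bar m_i\ne0$.
\item[(R2)] At a later visit to $i$, set $\bar m_i=0$; this is a \emph{removal} if $i$ was active. The one exception is in Case II, where an active $i$ is left unchanged if the true field exceeds $\lambda_i$.
\item[(R3)] A signal $j$ has \emph{entered} if $\bar m_j>0$. At a visit to an entered signal, set $\bar m_j=\bar z$. At a visit to any other signal, set $\bar m_j=\bar z\,\eta_j(z)/z$, where $z$ is the true field and $0/0=0$.
\end{enumerate}
Define
\[
\tilde y=\bar y-\sum_{j\in S}\bar m_j\bar x_j,\qquad
N_i=1-\frac{\ip{\bar r_i}{\tilde y}}{V_i},\qquad
A=\sum_{i\text{ active}}\bar\lambda_i^2,\qquad \En=\|\bar r\|^2+A .
\]
We call $A$ the active mass and $\En$ the energy. The constant $q_0=e^{-2M}$ is a lower bound for $\prod(1-\gamma_i)$ over all wakes. Let $q$ be any lower bound for this product over the wakes in $p$ consecutive steps; until \S\ref{sec:limit} we take $q=q_0$.

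\begin{lemma}\label{lem:sign}
The following hold at all times.
\begin{enumerate}
\item[(i)] For $j\in S$, $\bar m_j$ is nondecreasing and $0\le\ip{\bar x_j}{\bar r}\le\theta_j-\bar m_j$. There is $\varphi\in[q_0,1]$ with $\ip{\bar e}{\bar r}=\varphi\|e\|^2$, and with $\ip{\bar x_j}{\bar r}=\varphi\theta_j$ for all signals that have not entered. It changes only at wakes and removals, by at most $\lambda^2$, and $1-\varphi\le\sum_{\rm active}\gamma_i$.
\item[(ii)] Each $N_i$ is nondecreasing and lies in $[0,1]$. Active nulls satisfy $-\bar\lambda_iN_i\le\ip{\bar x_i}{\bar r}\le0$. At a revisit to any woken null, $-(1-q_0)\bar\lambda_i\le\bar z\le\bar\lambda_i$.
\item[(iii)] In Case I, $\bar z\le\bar\lambda_i(1-qN_i)$ at a revisit to null $i$, and $\bar z\ge\bar m_j+q(\theta_j-\bar m_j)$ at a visit to signal $j$.
\item[(iv)] A wake lowers $\|\bar r\|^2$ by $\bar\lambda_i^2$ and preserves $\En$. A removal lowers $\En$ by $2\bar\lambda_i(\bar\lambda_i-\bar z)\ge0$, and so raises $\|\bar r\|^2$ by at most $\lambda^2$. Raising a signal coefficient by $d$ lowers both by at least $d^2$. Finally,
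\begin{equation}\label{eq:gap}
0\le\|\bar r\|^2-\ip{\bar r}{\tilde y}\le\En-\|\tilde y\|^2\le2\sum_{i\ \rm active}\bar\lambda_i^2N_i .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a vector $f$ orthogonal to $\bar\xi_l$ for every null $l$ that has yet to wake. Write $\ip f{\tilde y}$ as the sum of a \emph{free charge} $\ip f{\bar r}$ and the charges $\bar\lambda_l\ip f{\bar x_l}$ \emph{held} by the active nulls. These obey three linear rules:
\begin{itemize}
\item a waking null $l$ captures the fraction $\gamma_l$ of the free charge;
\item a removed null returns what it holds to the free charge;
\item raising a signal coefficient $\bar m_j$ by $d$ lowers the free charge by $d\ip f{\bar x_j}$.
\end{itemize}
The first two rules preserve signs and totals. Under them, at least a fraction $q_0$ of any free charge is never captured.

For (i), take $f=\bar x_j$ or $f=\bar e$. The charge starts free and positive. A visit to $j$ moves part or all of the free charge of $\bar x_j$ into $\bar m_j$, and visits to other signals have no effect on it. The number $\varphi$ is the free fraction of a charge subject only to the first two rules. In particular $\bar r\neq0$, so (R1) is well defined.

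For (ii), suppose inductively that all active $l$ have $\ip{\bar x_l}{\bar r}\le0$ when $i$ wakes, and take $f=\bar x_i$. Just after the wake, $i$ holds $\bar\lambda_i$ and the free charge is zero. Any other active $l$ holds $\bar\lambda_l(\bar\lambda_i/V_i)\ip{\bar r_i}{\bar x_l}\le0$. Later signal updates add nonpositive charge, because $\ip{\bar x_i}{\bar x_j}\ge0$ by (i).

The charge therefore splits into two parts. The positive part has total $\bar\lambda_i$ and is held by $i$ until its removal. The negative part has total $\ip{\bar x_i}{\tilde y}-\bar\lambda_i=-\bar\lambda_iN_i$. This proves the bounds for active $i$, and shows that $N_i\ge0$ is nondecreasing. Also $N_i\le1$, because $\ip{\bar r_i}{\tilde y}\ge0$ by (i). At a revisit, $\bar z$ is the charge not held by other nulls. It includes between $q_0\bar\lambda_i$ and $\bar\lambda_i$ of the positive part, which gives the last claim.

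For (iii), in Case I each null is active for exactly $p$ steps. Every portion of charge has therefore been free at some moment since the previous visit to the coordinate in question, or since the start. At least a fraction $q$ of it has stayed free. Apply this to the negative part for $\bar x_i$, and to the charge of $\bar x_j$.

The first three claims in (iv) follow by expanding $\|\bar r\|^2$. For \eqref{eq:gap}, combine (ii) with the following identities, in which the sums run over active nulls:
\[
\|\bar r\|^2-\ip{\bar r}{\tilde y}=-\sum\bar\lambda_i\ip{\bar x_i}{\bar r},\qquad
\|\tilde y\|^2=\ip{\bar r}{\tilde y}+\sum\bar\lambda_i^2(1-N_i).\qedhere
\]
\end{proof}

In particular, $\En\le w+o(1)$ and $\|\bar m\|^2\le2w+o(1)$ at all times.

\subsection{The algorithm follows the reference process}

We say that \emph{tracking holds} up to a given step if $\|r\|-\|\bar r\|=o(1)$ uniformly until then, and the sum of $(z-\bar z)^2+(m_j-\bar m_j)^2$ over tracked steps is $o(1)$. Here $m_j$ and $\bar m_j$ are the updated coefficients. By Lemma~\ref{lem:comp}, it is enough that each tracked step satisfies
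\begin{equation}\label{eq:cond}
(m_j-\bar m_j)^2\le C(z-\bar z)^2+\text{remainder},\qquad\text{with remainders summing to }o(1).
\end{equation}
Lemma~\ref{lem:sign} gives $|m_j-\bar m_j|\le|z-\bar z|+2\lambda$ for nulls and $|m_j-\bar m_j|\le|z-\bar z|+2\theta_j$ for signals. So any $o(k)$ nulls and any negligible set of signals may be ignored when checking \eqref{eq:cond}.

Condition \eqref{eq:cond} holds at wakes by Lemma~\ref{lem:wake}(c), and at signals that have not entered by (R3). Hence tracking holds through the first sweep.

While tracking holds, Lemma~\ref{lem:wake}(b) shows that almost all wakes have $V_i\ge1-o(1)$, and so $\bar\lambda_i\sim\lambda$. The nulls woken in any $p$ consecutive steps are simultaneously active, so there are at most $\{w+o(1)\}k$ of them. Also $\|r\|^2\le w+o(1)$. The stop is therefore not triggered while tracking holds.

Assume now that tracking holds through sweep $t$. Steps 1 and 2 describe that sweep, and Steps 3 and 4 extend tracking to sweep $t+1$.

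\paragraph{Step 1: the nulls move before the signals.}
For $\omega\in(0,1)$ let $p_\omega=\lfloor ne^{\omega\ell}\rfloor$. Let $\chi_t(\omega)$ be the upper limit of $\lambda^2$ times the number of nulls beyond $p_\omega$ woken in the first $t$ sweeps, with $\chi_0=0$. Take $\omega'<\omega$. By Lemma~\ref{lem:wake}(b), some step of sweep $t$ between $p_{\omega'}$ and $p_\omega$ has $\|\bar r\|^2\le1/\omega+o(1)$.

In the rest of the sweep, $\|\bar r\|^2$ rises only at removals, by at most $\chi_{t-1}(\omega')+o(1)$ in total. Almost all wakes start from $\|\bar r\|^2\ge1-o(1)$ and lower it by $\lambda^2\{1-o(1)\}$. Hence
\[
\chi_t(\omega)\le1/\omega-1+2\chi_{t-1}(\omega').
\]
By induction, $\chi_t(\omega)\to0$ as $\omega\uparrow1$. The index $p^\circ=\lfloor p/\ell\rfloor$ eventually exceeds each $p_\omega$. So from step $p^\circ$ to the end of sweep $t$ there are only $o(k)$ wakes and removals, $\|\bar r\|^2\le1+o(1)$, and $\varphi$ is constant up to $o(1)$. The signals before $p^\circ$ are negligible by hypothesis.

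\paragraph{Step 2: which signals enter.}
At step $p^\circ$ of sweep $t$, let $\varphi_t,A_t,\En_t,R_t,P_t,O_t$ be the limits of
\[
\varphi,\quad A,\quad\En,\quad\|\bar r\|^2,\quad\ip{\bar r}{\tilde y},\quad\sum_{j\text{ entered}}(\theta_j-\bar m_j)^2 .
\]
Put $\En_0=w$ and $d_{t-1}=\En_{t-1}-\En_t$. We have $R_t\le1$. In Case I, and also for $t=1$ in Case II,
\begin{equation}\label{eq:alt}
A_t=0\ \Rightarrow\ \varphi_t=1,\qquad A_t>0\ \Rightarrow\ R_t\ge1-d_{t-1}.
\end{equation}
The first implication follows from Lemma~\ref{lem:sign}(i). For the second, consider the last wake with $V_i\ge1-o(1)$, which lies in the preceding $p$ steps. After it $A$ gains only $o(1)$, so $\|\bar r\|^2=\En-A$ falls by at most $d_{t-1}+o(1)$.

Set $B_0=\infty$ and $B_t=\min(B_{t-1},1/\varphi_t)$. We claim that $b_*\le B_t\le\max(1,w)$. We also claim that, up to a negligible set, the signals entered after sweep $t$ are those with $b_j>B_t$, and that they have $\bar m_j\ge\lambda\{1-o(1)\}$.

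By the claim for $t-1$ and Lemma~\ref{lem:sign}(i), at step $p^\circ$ we have
\begin{equation}\label{eq:P}
\|\tilde y\|^2\to W(B_{t-1})+O_t,\qquad 0\le P_t-\varphi_tW(B_{t-1})\le O_t .
\end{equation}
Together with \eqref{eq:gap}, this gives $\varphi_tW(B_{t-1})\le R_t\le1$. Thus $1/\varphi_t\ge\max\{1,W(b_*)\}=b_*$. For $t=1$ we have $\|\tilde y\|^2\to w$ and $O_1=0$, so \eqref{eq:gap} forces $d_0=0$ and $R_1=P_1=\varphi_1w$. Then \eqref{eq:alt} gives $B_1=\max(1,w)$. This proves the bounds on $B_t$, and so $H$ has no atom at $B_t$.

A signal beyond $p^\circ$ that has not entered meets the reference field $\{\varphi_t+o(1)\}b_j\lambda$. By tracking, its true field differs from this by $o(\lambda)$, with $o(k)$ exceptions. Outside a negligible set, the ratio $\eta_j(z)/z$ is therefore zero if $b_j<B_t$ and $1-o(1)$ if $b_j>B_t$. The claim follows.

\paragraph{Step 3: the next sweep in Case I.}
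We first show that, at the end of sweep $t$, almost all woken nulls have $N_i\ge c$ for some $c>0$.

Let $S_1$ consist of the signals beyond $p^\circ$ with $\eta_j(z)/z\ge1/2$ in the first sweep, and let $f=\sum_{S_1}\theta_j\bar x_j$. By Step 2, $\|f\|^2\to H((w,\infty))>0$. Suppose $i\le p^\circ$ wakes in sweep $t$ with $\ip f{\bar r_i}\ge c_t>0$. Later in that sweep, each $\bar m_j$ with $j\in S_1$ rises by at least $(q_0/2)\ip{\bar x_j}{\bar r_i}$, by the charge rules. By Cauchy--Schwarz, $\sum_{S_1}\ip{\bar x_j}{\bar r_i}^2\ge c_t^2/\|f\|^2$. So these updates raise $N_i$ by a positive constant, and they lower $\|\bar r\|^2$ by a positive constant.

It remains to find $c_t>0$ that serves for almost all wakes of sweep $t$. For $t=1$ we have $\ip f{\bar r_i}\ge q_0\|f\|^2$ when $i\le p^\circ$. Let $t>1$. If sweep $t-1$ had $o(k)$ wakes, then sweep $t$ starts with $\|\bar r\|^2\le1+o(1)$ and has $o(k)$ removals. It then has $o(k)$ wakes, and there is nothing to prove.

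Otherwise, by the preceding argument and Step 1, sweep $t$ starts with $\|\bar r\|^2\le1-c$. Any wake with $V_i\ge1-o(1)$ is then preceded by at least $ck/2$ removals. Almost all of the removed nulls $l$ return a charge $\gamma_l\ip f{\bar r_l}\ge c'\lambda^2$ for $f$. No signal of $S_1$ is visited before $p^\circ$, so a fraction $q_0$ of this charge stays free until then. This provides $c_t$.

By Lemma~\ref{lem:sign}(ii) and (iii), almost all null revisits in sweep $t+1$ now have $|\bar z|\le(1-c)\lambda$. For them $\bar m_i=0$, and $m_i\ne0$ forces $|z|>\lambda_i$ and hence $|m_i|\le C|z-\bar z|$. Outside a negligible set, entered signals have $\bar z\ge\lambda\{1+q_0(b_0-1)-o(1)\}$, by Step 2 and Lemma~\ref{lem:sign}(iii). For them \eqref{eq:eta2} applies with $u=\bar z$. This proves \eqref{eq:cond} for sweep $t+1$.

\paragraph{Step 4: the next sweep in Case II.}
Here $B_t=w$, so the entered signals are negligible. Through sweep $t$ we thus have $\|\tilde y\|^2=w+o(1)$, and \eqref{eq:gap} gives $\|\bar r\|^2+A=w+o(1)$. Since $A$ increases only at wakes, $\|\bar r\|^2\ge1-o(1)$ throughout. By Step 1, each sweep ends with
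\begin{equation}\label{eq:caseII}
\|\bar r\|^2=1+o(1),\qquad A=w-1+o(1).
\end{equation}

Consider a null revisit in sweep $t+1$. If $|z|\le\lambda_i$, both coefficients become zero. If $z<-\lambda_i$, then $|z|\le C|z-\bar z|$ by Lemma~\ref{lem:sign}(ii). If $z>\lambda_i$ and $i$ is active, then $\bar z\le\bar\lambda_i\le z+o(\lambda)$, so $|m_i-\bar\lambda_i|\le2|z-\bar z|+o(\lambda)$. All these steps satisfy \eqref{eq:cond}. It remains to show that only $o(k)$ inactive nulls have $z>\lambda_i$.

Fix $\omega<1$. For $u\le t$, let $A_u^\omega$ be the limiting active mass beyond $p_\omega$ at the end of sweep $u$. By \eqref{eq:caseII}, $A_u^\omega-A_{u-1}^\omega$ is the limit of $\|\bar r\|^2-1$ at step $p_\omega$ of sweep $u$. So it is nonnegative.

Suppose that sweep $u$ removes a positive limiting mass among the first $p_\omega$ coordinates. We claim that $A_u^\omega>A_{u-1}^\omega$. By Lemma~\ref{lem:wake}(b), almost all wakes among these coordinates have $V_i\ge1/\omega-o(1)$. If there is such a wake, then $\|\bar r\|^2\ge1/\omega-o(1)$ from the last one until step $p_\omega$. If there is none, then $\|\bar r\|^2-1$ at step $p_\omega$ equals the removed mass up to $o(1)$. Either way the claim holds.

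Removed nulls never become active again in the reference process. So, for almost all inactive $i\le p_\omega$, the nulls active at the visit to $i$ in sweep $t+1$ include a mass at least $c>0$ that woke after the removal of $i$. Each such null $l$ holds at least $\gamma_lq_0\bar\lambda_i$ of the positive charge of $\bar x_i$, and $\gamma_l\ge\bar\lambda_l^2/(2w)$. Hence $\bar z\le(1-c')\lambda$ at these visits.

So \eqref{eq:cond}, and with it tracking, holds up to step $p_\omega$ of sweep $t+1$. Consequently only $o(k)$ inactive $i\le p_\omega$ have $z>\lambda_i$. The inactive woken nulls beyond $p_\omega$ number at most $\{\chi_t(\omega)+o(1)\}k$. Letting $\omega\uparrow1$ completes the induction.

\subsection{The limit}\label{sec:limit}

Tracking now holds for any fixed number of sweeps. Nonzero true coefficients are at least $\kappa\lambda/2$ in size, and almost all active reference coefficients are $\lambda\{1-o(1)\}$. Thus $\mathrm{FP}_t/k\to A_t$. In Case II the theorem follows from Step 2 and \eqref{eq:caseII}.

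In Case I, any $p$ consecutive steps contain at most $\{w+o(1)\}k$ wakes. We may therefore take $q=e^{-2w}$, which depends neither on $T$ nor on the subsequence. In the $p$ steps after step $p^\circ$ of sweep $t$, every active null is removed and every signal is visited. Lemma~\ref{lem:sign}(iii) and (iv) then give
\[
2q\lim\sum_{\rm active}\bar\lambda_i^2N_i\le d_t,\qquad q^2O_t\le d_t .
\]
Combining these with \eqref{eq:gap}, \eqref{eq:alt} and \eqref{eq:P}, we obtain
\begin{gather}
(1-d_{t-1}-2d_t/q^2)\,B_t\le\max\{1,W(B_{t-1})\},\label{eq:rec}\\
W(b_*)\le\En_t\le W(B_{t-1})+2d_t/q^2,\qquad|A_t-(\En_t-1)_+|\le d_{t-1}.\label{eq:rec2}
\end{gather}
The $d_t$ are nonnegative, and $\sum d_t\le w$.

Fix $\varepsilon>0$. On $[b_*+\varepsilon,\infty)$ the function $\max\{1,W(b)\}/b$ is upper semicontinuous, is less than one and tends to zero. It is thus bounded by some $1-c$. All but a bounded number of sweeps have $d_{t-1}+2d_t/q^2\le c/2$. By \eqref{eq:rec}, each of these multiplies $B_{t-1}$ by at most $1-c/2$, as long as $B_{t-1}\ge b_*+\varepsilon$. Hence $B_t\downarrow b_*$, at a rate depending only on $W$.

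Since $\En_t$ is nonincreasing and $W$ is right-continuous, \eqref{eq:rec2} gives $\En_t\to W(b_*)$. It follows that $d_t\to0$, $O_t\to0$ and $A_t\to\{W(b_*)-1\}_+=b_*-1$. Again the rates depend only on $W$. After sweep $t$,
\[
\limsup_n\sum_{j\in S}\big(m_j-\theta_j\mathbf 1\{b_j>b_*\}\big)^2\le O_t+H([b_*,B_{t-1}]),
\]
and the right side tends to zero as $t\to\infty$. These bounds are the same for all subsequences, so they hold in probability.

If $b_*=1$, they give $D(m^{(t)}-\theta)\le\delta_*$ for a fixed $t$, and Theorem~\ref{thm:loc} yields recovery. If $b_*>1$, the missed signals carry the positive mass $H([0,b_*])=b_*-\nu$. \qed

\section{Proof of Theorem \ref{thm:pri}}

(i) Choose $b'$ with $\max(1,\sqrt w)<b'<b_0$. The set $J=\{j:|X_j^\T y|>b'\lambda\sqrt n\}$ is an initial segment of the order. Given $y$, the variables $X_j^\T y$ for $j\notin S$ are $N(0,\|y\|^2)$. Since $b'^2>w$, a first moment bound gives $\|Z_{J\setminus S}^\T y\|=o_\PP(1)$, and hence $|J\setminus S|=o_\PP(k)$. Since $b'<b_0$,
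\[
\|\theta_{S\setminus J}\|\le C\|Z_S^\T y-\theta_S\|=o_\PP(1).
\]
The first-sweep fields on $J$ are $z_J=Z_J^\T y-(E_<)_{JJ}m_J$, and $\|m_J\|\le\|z_J\|$. Lemma~\ref{lem:rip} gives $\|z_J-\theta_J\|=o_\PP(1)$. By \eqref{eq:eta1} and \eqref{eq:eta2}, $D(m-\theta)=o_\PP(1)$ once $J$ has been visited. The induction in the proof of Theorem~\ref{thm:loc} covers the rest of this sweep, and that theorem covers the later ones.

(ii) We change measure at a small overlap with the true support, in the spirit of the overlap arguments of \citet{GZ22}. By symmetry we may take $S$ and the signs of $\beta$ uniformly random. Use $U$, $X^\perp$, $v_0$ and $\Sigma$ from \eqref{eq:condlaw}. Let $\QQ$ be the law obtained by replacing $\Sigma$ by $I$ there, with the same law for $(Y,\beta)$.

\emph{The transcript.} Reveal $(Y,U)$ and run the algorithm. At a visit to an unopened column $j$, let $K_j$ be the set of values of $X_j^\perp$ that would keep its coefficient at zero, given the residuals at this and all its earlier visits. \emph{Open} the column, revealing $X_j^\perp$, if $X_j^\perp\notin K_j$ or if $K_j$ has standard Gaussian measure below $1/2$. Unopened columns have zero coefficients, so the transcript determines the iterates.

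Fix $\omega\in(b^2/w,1)$, $c=(1-\omega)/5$ and a small $\delta>0$. Stop after $e^{c\ell}$ sweeps, or when the set $J$ of opened signals reaches size $\lceil\delta s\rceil$. We must show that the latter has vanishing probability.

\emph{Three typical events.} First, since $\eta_j$ is nondecreasing, $\eta_j(z)$ minimizes $(z-m)^2+\mathrm{pen}_j(m)$, where $\mathrm{pen}_j(m)=2\int_0^{|m|}\{\eta_j^{-1}(u)-u\}\,du$ and $\eta_j^{-1}$ is the generalized inverse. As $\eta_j^{-1}(u)\ge\max(u,\lambda_j)$, a nonzero coefficient has penalty at least $\kappa\lambda^2/4$. The quantity $\|r\|^2+\sum\mathrm{pen}_j(m_j)$ never increases, so each sweep wakes at most $Ck$ columns. For a null opened by the second rule, the conditional wake probabilities at its visits sum to at least $1/2$. The expected number of such nulls is thus at most twice the expected number of wakes, if we also stop at $Cke^{c\ell}$ wakes. By Markov's inequality, at most $se^{2c\ell}$ columns are opened, with probability tending to one.

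Second, call $j$ \emph{high} if $U_j^2>2\omega\ell$, and \emph{low} otherwise. For nulls, the $U_j$ are independent $N(0,1)$. For all but $o_\PP(s)$ signals, $U_j^2\sim2b^2\ell/w$ by Lemma~\ref{lem:rip}. So, with probability tending to one, there are at least $se^{4c\ell}$ high columns and at most $\delta s/2$ high signals.

Third, since $s=o(n)$, the columns of $n^{-1/2}(X_S,\epsilon/\sigma)$ have Gram matrix $I+o_\PP(1)$. Uniformly in $J\subset S$, with $\delta'=\|\beta_J\|^2/v_0$, this gives
\[
\|X_J^\perp\beta_J\|^2=n\|\beta_J\|^2\{1-\delta'+o_\PP(1)\}.
\]
Let $G$ be the event that $|J|=\lceil\delta s\rceil$ and these three properties hold, the last with a deterministic $o(1)$. It is determined by $\beta$ and the transcript. It suffices to show that $\PP(G)\to0$.

\emph{The likelihood ratio.} In the ratio of $\PP$ to $\QQ$ for $\beta$ and the transcript, $U$ contributes at most $(\det\Sigma)^{-1/2}=O(\sqrt L)$. The nulls contribute one, and the unopened signals at most $2^s$. On $G$ we have $\delta'\le\delta+o(1)$, and the opened signals contribute
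\[
(1-\delta')^{-(n-1)/2}\exp\Big\{-\frac{\delta'\|X_J^\perp\beta_J\|^2}{2(1-\delta')\|\beta_J\|^2}\Big\}
=e^{-n\{\log(1-\delta')+\delta'\}/2+o(n)}\le e^{\delta^2n/2+o(n)}.
\]
Thus $\PP(G)\le e^{\delta^2n}\QQ(G)$ for large $n$.

\emph{The bound under $\QQ$.} Given $(Y,X)$, the law of $S$ is proportional to $\prod_{j\in S}\cosh(aU_j)$ for some $a>0$. Exchanging a low member of $S$ for a high nonmember raises this weight. So, given that some low columns lie in $S$, any further low column is no more likely to lie in $S$ than any high one. The inclusion probabilities of the high columns sum to at most $s$. Hence any $h$ given low columns all lie in $S$ with probability at most $e^{-4c\ell h}$.

Without the stop at $\lceil\delta s\rceil$ signals, the list of the first $se^{2c\ell}$ opened columns depends only on $(Y,X)$. On $G$ it contains $h=\lceil\delta s/2\rceil$ low signals. Therefore
\[
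\QQ(G)\le\binom{\lceil se^{2c\ell}\rceil}{h}e^{-4c\ell h}\le e^{-c\delta s\ell+O(s)}\le e^{-c'\delta n},
\]
where $c'>0$ does not depend on $\delta$. For $\delta<c'$ we get $\PP(G)\to0$. \qed

\section{Auxiliary results}

We use three standard facts. First, let $x$ be uniform on the unit sphere of $\mathbb R^n$. Then
\begin{equation}\label{eq:cap}
\PP(|x_1|>u)\le2e^{-nu^2/2},\qquad
\PP(|x_1|>u)=e^{-\{1+o(1)\}nu^2/2}\ \text{ if }u\to0,\ nu^2\to\infty .
\end{equation}
Since $\ell/\lambda^2=n/2$, the first bound implies, for $g=x^\T f$ and constants $v'<v$,
\begin{equation}\label{eq:mom}
\E\big[(\lambda^2+g^2)e^{\ell g^2/(v\lambda^2)}\big]\le C\lambda^2\qquad\text{if }\|f\|^2\le v'.
\end{equation}

Second, take $N$ independent $N(0,I_n/n)$ vectors in a fixed order. Let $E'$ be their Gram matrix minus $I$, or one of its strict triangular parts. For unit vectors $a$ and $a'$, the form $a^\T E'a'$ is a centered Gaussian chaos whose $N\times N$ coefficient matrix has Frobenius norm at most one. The Hanson--Wright inequality \citep{RV13} bounds its tail at $u$ by $2e^{-cn\min(u,u^2)}$. A union bound over two $1/4$-nets gives
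\begin{equation}\label{eq:HW}
\PP(\|E'\|>u)\le2\cdot81^Ne^{-cn\min(u,u^2)}.
\end{equation}

Third, put $v_0=\sigma^2+\|\beta\|^2$, $\Sigma=I-\beta\beta^\T/v_0$ and $U=X^\T Y/\|Y\|$. Let $X^\perp\in\mathbb R^{(n-1)\times p}$ be the projection of $X$ onto $Y^\perp$, written in an orthonormal basis. Given $(Y,\beta)$, Gaussian conditioning shows that
\begin{equation}\label{eq:condlaw}
U\sim N(\|Y\|\beta/v_0,\Sigma),\quad\text{and the rows of $X^\perp$ are i.i.d.\ $N(0,\Sigma)$, independent of $U$.}
\end{equation}

\begin{lemma}\label{lem:rip}
Let $E'$ be $Z^\T Z-I$ or one of its strict triangular parts, in the natural or the prioritized order. There is an absolute constant $C$ such that, for each fixed $\delta>0$, with probability tending to one,
\[
\|E'_{JJ}\|\le C(\sqrt\delta+\delta)\qquad\text{for all $J$ with }|J\setminus S|\le\delta k .
\]
Moreover, $\|Z_S^\T e\|$, $\|Z_S^\T y-\theta_S\|$ and $\|(n/p)ZZ^\T-I\|$ are $o_\PP(1)$.
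\end{lemma}

\begin{proof}
We may take $J\supset S$. There are at most $e^{\delta n/2+o(n)}$ such sets, and $|J|=o(n)$. For the natural order, apply \eqref{eq:HW} and a union bound. Normalizing the columns changes the off-diagonal part by diagonal factors $1+o(1)$.

For the prioritized order, replace $U$ by an independent standard Gaussian vector and $X^\perp$ by $X^\perp\Sigma^{-1/2}$. By \eqref{eq:condlaw}, this gives a standard Gaussian matrix $\tilde X$ independent of the order, with $\operatorname{rank}(X-\tilde X)\le2$. The first part applies to $\tilde X$. The matrix $(X_J^\T X_J-\tilde X_J^\T\tilde X_J)/n$ has rank at most four and norm at most $C(\sqrt\delta+\delta)$. Its Frobenius norm is thus at most twice this bound, and it dominates the norms of the triangular parts.

Finally, $\E(\|Z_S^\T e\|^2\mid e)=s\|e\|^2/n$ and $Z_S^\T y-\theta_S=E_{SS}\theta_S+Z_S^\T e$. The last claim is \eqref{eq:HW} applied to the rows of $X$, since $n=o(p)$.
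\end{proof}

\begin{lemma}\label{lem:quiet}
Let $f$ be independent of the null columns, with $\|f\|^2$ converging in probability to a constant below one. Let $\psi(u)=u^2+\lambda|u|$. There are constants $\varepsilon,C>0$ and variables $\Omega_j\ge0$ with $\sum_{j\notin S}\Omega_j=o_\PP(1)$ such that, for all $j\notin S$ and $d\in\mathbb R$,
\[
\psi\{\eta_j(x_j^\T f+d)\}\le\Omega_j+Cd^2\,\mathbf 1\{|d|>\varepsilon\lambda\}.
\]
\end{lemma}

\begin{proof}
Choose $v<1$ larger than $\nu$ and $\lim\|f\|^2$, so that $L\ge\ell/v$ eventually. With $g=x_j^\T f$, put
\[
\Omega_j=C(\lambda^2+g^2)\exp\big[(\ell/v)\{(1+\varepsilon)g^2/\lambda^2-1+2\varepsilon\}\big].
\]
If $|d|\le\varepsilon\lambda$, then $(g+d)^2\le(1+\varepsilon)g^2+2\varepsilon\lambda^2$, and \eqref{eq:eta1} gives the bound. Otherwise the left side is at most $C(\lambda^2+g^2+d^2)\le C'd^2+Cg^2\mathbf 1\{|g|>\lambda\}$, and the last term is at most $\Omega_j$. For small $\varepsilon$, \eqref{eq:mom} bounds the conditional mean of $\sum\Omega_j$ by $C\ell\exp\{\ell-(1-2\varepsilon)\ell/v\}\to0$.
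\end{proof}

\begin{lemma}\label{lem:wake}
Let $\kappa>0$, and consider the stopped sequential scheme of Appendix~\ref{app:seq}. Put $F(r)=r/\max(1,\|r\|^2)$. Let $\Xi$ have the columns $\xi_0=e/\|e\|$, $\xi_j=x_j$ for signals, and $\xi_i=x_i-\lambda F(r_i)$ for woken nulls, ordered by index.
\begin{enumerate}
\item[(a)] The matrix $\Xi^\T\Xi-I$ and its strict triangular parts have norm $o_\PP(1)$.
\item[(b)] Fix $\omega\in(0,1]$ and $\varepsilon>0$, and let $p_\omega=\lfloor ne^{\omega\ell}\rfloor$. Only $o_\PP(k)$ nulls $i\le p_\omega$ wake with $\|r_i\|^2<(1-\varepsilon)/\omega$. Only $o_\PP(p_\omega)$ steps start with $\|r\|^2>(1+\varepsilon)/\omega$.
\item[(c)] If $\kappa=1/2$ or $\nu=0$, the sum of $\{z-\eta_i(z)\}^2$ over wakes is $o_\PP(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $X_S$, $\epsilon$ and the column norms, and reveal a null column only when it wakes. Given the history, the unrevealed columns are independent. Each $x_j$ is uniform on the set $K_j$ of unit vectors that would not have woken at its earlier visits. At a visit with residual $r$ and $V=\|r\|^2\le M$, it wakes on $\mathcal C=\{x:|x^\T r|>\lambda_j\}$. Write $|\cdot|$ for the uniform measure. By \eqref{eq:cap},
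\begin{equation}\label{eq:C}
|\mathcal C|\le2e^{-\{1+o(1)\}\ell/V},\qquad\text{and}\qquad|\mathcal C|=e^{-\{1+o(1)\}\ell/V}\ \text{ if }V\ge1 .
\end{equation}
In particular $|K_j|\ge1/2$, so the wake probability is at most $2|\mathcal C|$. Summing over the first $p_\omega$ coordinates gives the first half of (b).

The set $\mathcal C$ is covered by the sets $\mathcal C\cap K_j$ belonging to this and the earlier visits to $j$. So $|\mathcal C|$ is at most the sum of the conditional wake probabilities at these visits. Summing over all visits to unrevealed columns,
\begin{equation}\label{eq:rate}
\E\sum|\mathcal C|\le T(Mk+1).
\end{equation}
With the lower bound in \eqref{eq:C}, this gives the second half of (b), since only $O(k)$ steps visit other columns.

For (a), realize each visit by rejection sampling. Draw independent uniform proposals until one falls in $K_j$. If that proposal lies in $\mathcal C$, the column wakes with this value. Otherwise discard it and replace $K_j$ by $K_j\setminus\mathcal C$. This produces the correct joint law of the iterates and the woken columns.

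Call any proposal in $\mathcal C$ a \emph{hit}. A visit has $|\mathcal C|/|K_j|$ hits on average, so by \eqref{eq:rate} the expected number of hits is $O(k)$. After a change of sign, a hit can be written as
\[
u\hat r+\sqrt{1-u^2}\,\frac{\zeta-(\zeta^\T\hat r)\hat r}{\|\zeta-(\zeta^\T\hat r)\hat r\|},\qquad\hat r=\frac r{\|r\|}.
\]
Here $\zeta$ is the next term of an independent sequence of i.i.d.\ $N(0,I_n/n)$ vectors. The variable $u$ has density proportional to $(1-u^2)^{(n-3)/2}$ on $(u_0,1)$, where $u_0=\lambda_j/\sqrt V$.

The overshoot $u-u_0$ is stochastically smaller than an exponential variable of rate $(n-3)u_0$. Its second moment is thus $O(\lambda^2/\ell^2)$. Hence $\sum(u-u_0)^2$ and $\sum(\zeta^\T\hat r)^2$, taken over hits, are $o_\PP(1)$. By \eqref{eq:C}, so is $\sum(u_0^2+\lambda^2)$ over the hits with $V<1-\varepsilon$. For the other hits, $|u_0-\lambda\|F(r)\||\le C\varepsilon\lambda$. Since $\varepsilon$ is arbitrary, the vectors $\xi_i$ are the corresponding vectors $\zeta$, up to scalar factors $1+o_\PP(1)$ and an error of Frobenius norm $o_\PP(1)$.

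It remains to treat the independent Gaussian vectors $\epsilon/(\sigma\sqrt n)$, $X_j/\sqrt n$ for $j\in S$, and the first $O_\PP(k)$ vectors $\zeta$. Their order by coordinate index is random. However, it is obtained by cutting the list of hits into $T$ runs and merging these with the list of signals. There are only $e^{O(k)}=e^{o(n)}$ such orders, so \eqref{eq:HW} holds for all of them at once. Passing to the woken columns proves (a).

For (c), the field at a wake is $z=\lambda_j+(u-u_0)\sqrt V$, so $\sum z^2=O_\PP(1)$. This settles the wakes with $\eta_j(z)=\varsigma_jz$, which for $\kappa=1/2$ are all of them. Any other wake has $u\le u_0(1+C/L)$. If $V\ge1/2$, the density of $u$ is at most $Cnu_0$, so a hit has this property with probability $O(\ell/L)$. When $\nu=0$ there are therefore $o_\PP(k)$ such wakes, each contributing $O(\lambda^2)$.
\end{proof}

\begin{lemma}\label{lem:comp}
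In the setting of Appendix~\ref{app:seq}, if \eqref{eq:cond} holds up to a given step, then tracking holds up to that step.
\end{lemma}

\begin{proof}
At a given time, restrict all matrices to the signals and the nulls woken so far. Regard $\Xi$ as the linear map sending $\bar\xi_j$ to $\xi_j$. It satisfies $\Xi\bar y=y$, and it is an isometry up to $o(1)$ by Lemma~\ref{lem:wake}(a). Let $\bar Z$ have columns $\bar x_j$, and put $\Gamma=Z-\Xi\bar Z$. Let $\Delta^2$ be the sum of $(m_j-\bar m_j)^2$ over the tracked steps so far, so that $\|m-\bar m\|\le\Delta$.

We have $r-\Xi\bar r=-Z(m-\bar m)-\Gamma\bar m$, where $\|Z\|$ and $\|\bar m\|$ are bounded. Thus
\begin{equation}\label{eq:res}
\|r-\Xi\bar r\|\le C(\Delta+\|\Gamma\|_F).
\end{equation}
The signal columns of $\Gamma$ vanish. Since $F$ is Lipschitz, a null column has norm at most $C\lambda\{\|r_i-\Xi\bar r_i\|+o(1)\}$. There are at most $Mk+1$ wakes, so the discrete Gronwall inequality gives
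\begin{equation}\label{eq:Gam}
\|\Gamma\|_F^2\le C\lambda^2\sum_{i\text{ woken}}\Delta_{(i)}^2+o(1),
\end{equation}
where $\Delta_{(i)}$ is the value of $\Delta$ just before $i$ wakes.

The matrix with columns $\bar x_j-\bar\xi_j$ has bounded Frobenius norm. So $Z^\T Z-\bar Z^\T\bar Z$ is a principal submatrix of $\Xi^\T\Xi-I$ plus a matrix of Frobenius norm at most $C\|\Gamma\|_F+o(1)$. Its strict triangular parts therefore have norm at most $C\|\Gamma\|_F+o(1)$. The same bound holds for the vector $Z^\T y-\bar Z^\T\bar y$.

Fix a small $\delta>0$. Cut the run into a bounded number of intervals, each lying within one sweep and containing at most $\delta k$ tracked steps. Let $\Delta_0$ and $\Delta_1$ be the values of $\Delta$ at the two ends of an interval. By \eqref{eq:Gam}, $\|\Gamma\|_F^2\le C\Delta_0^2+C\delta\Delta_1^2+o(1)$ at its end. The fields in the interval are entries of
\[
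Z^\T y-E_<m^{\rm new}-E_>m^{\rm old},
\]
where $m^{\rm old}$ is the vector at the start of the sweep and $m^{\rm new}$ holds the values assigned since. The reference fields obey the same formula with bars.

By Lemma~\ref{lem:rip}, $E_<$ and $E_>$ are bounded, and their restrictions to the coordinates of the interval have norm at most $C\sqrt\delta$. Subtracting the two formulas gives
\[
\sum_{\text{interval}}(z-\bar z)^2\le C\Delta_0^2+C\delta\Delta_1^2+o(1),
\]
with $C$ independent of $\delta$. By \eqref{eq:cond}, $\Delta_1^2-\Delta_0^2$ obeys a bound of the same form. For small $\delta$ this yields $\Delta_1^2\le C\Delta_0^2+o(1)$. Induction over the intervals gives $\Delta=o(1)$ and $\sum(z-\bar z)^2=o(1)$. Then \eqref{eq:res} and \eqref{eq:Gam} give $\|r\|-\|\bar r\|=o(1)$.
\end{proof}

\end{document}
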